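# A Sharp Round Threshold for Learning Linear Separators in Differential Privacy's Local and Hybrid Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning protocols in the local model of differential privacy are usually iterative, as are those in the hybrid model, where a curator with a biased sample assists the local agents. We determine how many rounds are needed to learn linear separators. Over $\{0,1\}^d$ we give a protocol, *Rescale-or-Reweigh*, that uses $O(d\log d)$ rounds and polynomially many agents and arithmetic operations. We also prove that every protocol with at most $cd/\log d$ rounds needs $2^{\Omega(d)}$ agents. For separators of margin $2^{-b}$ in $\mathbb R^d$, with $d^2\le b\le 2^{cd}$, we locate the threshold up to a constant factor, at $\Theta(b/\log b)$ rounds. The lower bounds cover arbitrary fully interactive protocols. Finally, we show that a biased curator replaces the dependence on the margin by a logarithmic dependence on the $\chi^2$-divergence between her population and the agents', and that a nearly logarithmic dependence is necessary.

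## 1 Introduction

In the local model of differential privacy (DP), each agent randomizes her own messages and trusts no one. The model learns essentially what statistical queries (SQ) can learn (Kasiviswanathan et al., 2011), and this includes linear separators (Blum et al., 1998). The known learners, however, are highly adaptive. Each adaptive step is a round of communication with a large population, so rounds are expensive (Smith et al., 2017).

The *hybrid model* (Avent et al., 2017; Beimel et al., 2020) adds a curator who holds the records of $n$ volunteers. Kohen and Sheffet (2022) studied it under selection bias: the volunteers come from a source distribution $\mathsf S$, and the $N$ local agents from a target distribution $\mathsf T$. Their Subsample-Test-Reweigh scheme is also iterative. For error $O(\alpha)$ it makes $O(\alpha^{-2}\log((\chi^2+1)/\alpha))$ iterations, where $\chi^2=\chi^2(\mathsf T\|\mathsf S)$. They single out this number as a bottleneck, and investigate it experimentally for linear separators.

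How much iteration is inherent is a basic question even without a curator. Daniely and Feldman (2019) and Dagan and Feldman (2020) showed that one round does not suffice for linear separators, and the latter left the case of several rounds open. The question we study is:

> *How many rounds does it take to learn a linear separator from local agents, and how many of them can a biased curator save?*

**Our Contribution.** We show that the number of rounds has a threshold. Above it, polynomially many agents suffice. Below it, exponentially many are necessary.

**Theorem 1.1.** *There is a constant $c>0$ such that the following holds for all large $d$ and any fixed $0<\epsilon\le1$. Consider learning linear separators to error $1/10$ with probability $9/10$. The upper bounds below are $\epsilon$-DP. The lower bounds apply to all $r$-round $(\epsilon,\delta)$-DP protocols with $\delta\le 1/(200rN)$.*

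1. *Over $\{0,1\}^d$, a local protocol with $O(d\log d)$ rounds and $\mathrm{poly}(d)$ agents exists. Any local protocol with at most $cd/\log d$ rounds needs $2^{cd}$ agents.*
2. *Over $\mathbb R^d$ with margin $2^{-b}$, where $d^2\le b\le 2^{cd}$, a local protocol with $O(b/\log b)$ rounds and $\mathrm{poly}(d,b)$ agents exists. Any local protocol with at most $cb/\log b$ rounds needs $2^{cd}$ agents.*
3. *Over $\mathbb R^d$ with any margin $2^{-b}$, a hybrid protocol with $O(d^4\log(d(\chi^2+1)))$ rounds and $n,N\le\mathrm{poly}(d,b,\chi^2)$ exists. Let $L=\min\{b,\log_2(\chi^2+1)\}$ and suppose $1\le L\le2^{cd}$. Any hybrid protocol with at most $cL/\log(dL)$ rounds needs $2^{cd}$ local agents, however large $n$ is.*

On the cube, $2^{O(d)}$ agents can report the entire distribution in one round. Part 1 therefore says that almost linearly many rounds improve on this trivial protocol only in the constant in the exponent.

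In each round, our algorithm solves one weighted ridge regression. If the regression finds a correlation with the labels, we take a boosting step. If it does not, it certifies a linear change of coordinates that improves the average logarithmic margin. Neither kind of step undoes the other's progress, so their counts *add*, giving $O(d+b)$ rounds. The standard analyses of cutting-plane and rescaling methods give the product $d\cdot b$ or more.

Our lower bound hides the separator in $k$ vector-valued digits. At each scale, a small mass of correctly labeled points cancels the low moments of all finer scales. A round then reveals only one digit, even to exponentially many agents, while a digit costs only $O(\log(dk))$ bits of precision.

Section 3 proves both bounds for statistical queries, without privacy. Section 4 transfers them to private protocols, and Section 5 adds the curator.

### 1.1 Related Work

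Kasiviswanathan et al. (2011) separated one round from two using a parity-based class. Daniely and Feldman (2019) proved a $2^{\Omega(d)}$ bound for learning separators over the cube in one round. Part 1 extends that bound to $cd/\log d$ rounds. Dagan and Feldman (2020) gave a one-round bound for large margins. Joseph et al. (2020) proved a round hierarchy for pointer chasing. They also showed that agents who speak repeatedly can be exponentially more useful than agents who speak once, which is why Section 4 needs its own argument.

Polynomial SQ algorithms for separators follow from Blum et al. (1998), Dunagan and Vempala (2008), and Feldman et al. (2017). Our rescaling step is a multi-rank update in the style of Hoberg and Rothvoss (2017) and Dadush et al. (2020). Its potential is related to Forster's transform (2002), which Diakonikolas et al. (2021) used for learning. Our reweighing step is logistic boosting (Friedman et al., 2000).

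Moment matching as a source of SQ hardness appears in Diakonikolas et al. (2017) and Dagan and Feldman (2020). Our interpolation nodes are modeled on Špalek's (2008) dual polynomial. Section 5 combines the capped weights of Bun et al. (2020) and Kohen and Sheffet (2022) with the multiplicative-weights simulations of Hardt and Rothblum (2010) and Feldman (2017).

## 2 Preliminaries

**Linear Separators.** A record is a pair $(x,\sigma)$ with $x\in\mathbb R^d\setminus\{0\}$ and $\sigma\in\{\pm1\}$. A distribution $\mathsf T$ has *margin* $\gamma$ if some $w\ne0$ satisfies $\sigma\langle w,x\rangle\ge\gamma\|w\|\|x\|$ almost surely. A learner may output any function $h$, and $\mathrm{err}_{\mathsf T}(h)=\Pr_{\mathsf T}[h(x)\neq\sigma]$.

Every affine separator over $\{0,1\}^d$ has a strict representation with integer weights of size $2^{O(d\log d)}$ (Muroga et al., 1961). After a constant coordinate is appended, it therefore has margin $2^{-O(d\log d)}$.

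**Statistical Queries.** Write $\mathsf T[f]$ for the expectation of $f$ under $\mathsf T$. An SQ oracle of tolerance $\tau$ answers a query $f$, valued in $[-1,1]$, with any number within $\tau$ of $\mathsf T[f]$ (Kearns, 1998). The queries of a round may depend only on answers from earlier rounds.

**Private Protocols.** Each of $N$ local agents holds an independent record from $\mathsf T$. In a round, a referee sends requests to the agents, who reply simultaneously. Agents may keep private state and may reply in every round.

The protocol is $(\epsilon,\delta)$-DP for an agent if the following holds for every fixing of the other parties' data and coins. For every event $E$ of the transcript and any two values $z,z'$ of her record, $\Pr[E\mid z]\le e^\epsilon\Pr[E\mid z']+\delta$.

For $\epsilon\le1$, Randomized Response answers $q$ statistical queries of tolerance $\tau$, with probability $1-\beta$, using $O(q\log(q/\beta)/(\epsilon\tau)^2)$ agents. It is $\epsilon$-DP and preserves the number of rounds (Kasiviswanathan et al., 2011).

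**The Curator.** In the hybrid model, the referee may also talk freely with a curator who holds $n$ independent records from $\mathsf S$ and whose messages are DP in those records. Only exchanges with local agents count as rounds. We are promised that $\mathsf S[\rho^2]\le\chi^2+1$, where $\rho=d\mathsf T/d\mathsf S$.

Unlike Kohen and Sheffet, we let selection depend on the label, and we assume only $\mathsf T$ to be separable. If $\mathsf S$ were separable too, the curator could work alone by learning $\mathsf S$ to error $\alpha^2/(\chi^2+1)$.

## 3 The Non-Private Setting

**The Algorithm.** Write $z=\sigma x$. Algorithm 1 keeps an invertible matrix $A$ and a score function $F$. The score is always an odd function, so $\sigma F(x)=F(z)$.

---

**Algorithm 1: Rescale-or-Reweigh**

**Input:** $0<\alpha<1$ and $K\ge3$.

Set $a\gets4dK/\alpha$, $\kappa\gets\alpha/20$, $\tau_0\gets\kappa/(10a)$, $A\gets I$ and $F\gets0$. Then repeat:

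1. Let $u(z)=Az/\|Az\|$ and $\omega(z)=1/(1+e^{F(z)})$.
2. In one round, estimate every entry of $W=\mathsf T[\omega]$, $\mu=\mathsf T[\omega u]$ and $\Sigma=\mathsf T[\omega uu^\top]$ with tolerance $\tau_0/(2d)$. Call the first two estimates $\hat W$ and $\hat\mu$. Let $\hat\Sigma$ be the symmetric estimate of $\Sigma$ plus $(\tau_0/2)I$.
3. If $\hat W\le3\alpha/8$, **return** $h=\mathrm{sign}(F)$.
4. Set $P\gets I+a\hat\Sigma$ and $Q\gets\sqrt{\hat\mu^\top P^{-1}\hat\mu}$.
5. If $Q>\kappa/a$, *reweigh*: set $v\gets P^{-1}\hat\mu/Q$ and $F\gets F+\frac\kappa3\langle v,u(\cdot)\rangle$.
6. Otherwise, *rescale*: set $A\gets P^{-1/2}A$ and leave the function $F$ unchanged.

---

**Theorem 3.1.** *If $\mathsf T$ has margin $\gamma$, Algorithm 1 returns $h$ with $\mathrm{err}_{\mathsf T}(h)\le\alpha$ within*
$$1+\frac{8000\,dK}{\alpha^3}+\frac{16\ln(1/\gamma)}{\alpha\ln K}$$
*rounds. Each round makes $O(d^2)$ queries of tolerance $\alpha^2/(1600d^2K)$.*

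*Proof.* The tolerance gives $\|\hat\mu-\mu\|\le\tau_0$ and $\Sigma\preceq\hat\Sigma\preceq\Sigma+\tau_0I$. In particular, $P\succeq I$ and $P\succeq a\Sigma$.

A misclassified record has $\omega\ge1/2$, so upon halting $\mathrm{err}_{\mathsf T}(h)\le2W\le\alpha$. In every other round $W\ge\alpha/4$.

Let $w$ witness the margin, and define
$$\Psi=\mathsf T\big[\ln(1+e^{-F(z)})\big],\qquad \Phi=\mathsf T\left[\ln\frac{\|A^{-\top}w\|\,\|Az\|}{\langle w,z\rangle}\right].$$
Both are non-negative, the second by Cauchy–Schwarz. Initially $\Psi=\ln2$ and $\Phi\le\ln(1/\gamma)$. Reweighing does not change $\Phi$, and rescaling does not change $\Psi$.

*Reweighing decreases $\Psi$.* Since $v^\top Pv=1$, we have $\|v\|\le1$ and $v^\top\Sigma v\le1/a$. Also $\langle v,\mu\rangle\ge Q-\tau_0\ge0.9\kappa/a$.

The function $\psi(s)=\ln(1+e^{-s})$ satisfies $-\psi'(F)=\omega$, and $\psi''(F+t)\le e\,\omega$ for $|t|\le1$. By Taylor's theorem, $\Psi$ decreases by at least
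$$\frac\kappa3\langle v,\mu\rangle-\frac e2\cdot\frac{\kappa^2}9\,v^\top\Sigma v\ \ge\ \frac{\kappa^2}{7a}.$$
Hence there are at most $7a\ln2/\kappa^2\le8000dK/\alpha^3$ reweighing steps.

*Rescaling decreases $\Phi$.* Let $\bar w$ be the unit vector in the direction of $A^{-\top}w$. The step multiplies $\|A^{-\top}w\|$ by $s=\sqrt{\bar w^\top P\bar w}\ge1$.

Separability gives $0<\langle\bar w,u\rangle\le1$, and therefore $\bar w^\top\Sigma\bar w\le\langle\bar w,\mu\rangle$. Cauchy–Schwarz gives $\langle\bar w,\hat\mu\rangle\le sQ\le s\kappa/a$. Thus
$$s^2\le1+a\tau_0+a\langle\bar w,\mu\rangle\le1+2a\tau_0+a\langle\bar w,\hat\mu\rangle\le1+\kappa/5+\kappa s .$$
Dividing by $s\ge1$ yields $s\le1+1.2\kappa$.

The step multiplies $\|Az\|^2$ by $g(z)=u^\top P^{-1}u\le1$. Moreover, $\mathsf T[\omega g]=\mathrm{tr}(\Sigma P^{-1})\le d/a$. Using $\omega\le1$ and then Jensen's inequality,
$$\mathsf T[\ln g]\le\mathsf T[\omega\ln g]\le W\ln\frac d{aW}\le-\frac\alpha4\ln K .$$
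So $\Phi$ decreases by at least $\frac\alpha8\ln K-1.2\kappa\ge\frac\alpha{16}\ln K$. Hence there are at most $16\ln(1/\gamma)/(\alpha\ln K)$ rescaling steps. ∎

**The Lower Bound.** Fix integers $m\ge9$ and $k\ge2$, and set
$$\lambda=\frac1{1500km^4},\qquad R=\lambda^{-k},\qquad\eta=4ke^{-m/8}.$$

**Theorem 3.2.** *Suppose an SQ algorithm makes at most $q$ queries of tolerance $\tau$ in fewer than $k$ rounds, where $q/\tau\le e^{m/8}/(400k)$. Then its expected error exceeds $2/5$ for some valid oracle and some distribution of margin $1/R$ in $\mathbb R^{m+1}$.*

The theorem follows from the next lemma. It constructs a target $\mathsf T_k$ together with coarser distributions $\mathsf T_j$, where $\mathsf T_j$ can stand in for the target in round $j$.

**Lemma 3.3.** *There are a finite set $Z\subset\mathbb R^{m+1}\times\{\pm1\}$, independent random variables $\theta_1,\dots,\theta_k$, and distributions $\mathsf T_1,\dots,\mathsf T_k$ on $Z$, with $\mathsf T_j$ determined by $\theta_{\le j}$, such that:*

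*(i) $\mathsf T_k$ always has margin $1/R$, and $\mathsf T_k\le R\cdot\mathsf U$, where $\mathsf U$ is uniform on $Z$. The points of $Z$ lie in a fixed one-to-one affine image of $\{0,1\}^{m+\lceil\log_2R\rceil}$.*

*(ii) For each $j<k$, each fixed $\theta_{<j}$ and each $f:Z\to[-1,1]$, we have $\mathbb E_{\theta_{\ge j}}|\mathsf T_k[f]-\mathsf T_j[f]|\le\eta$.*

*(iii) For each fixed $\theta_{<k}$ and each hypothesis $h$, we have $\mathbb E_{\theta_k}\mathrm{err}_{\mathsf T_k}(h)>0.41$.*

*Proof of Theorem 3.2.* Consider the ideal run that answers a query $f$ of round $j$ with $\mathsf T_j[f]$. The queries of round $j$ then depend only on $\theta_{<j}$ and the algorithm's coins. By (ii) and Markov's inequality, all answers are valid for $\mathsf T_k$ except with probability $q\eta/\tau\le0.01$.

The ideal output depends only on $\theta_{<k}$ and the coins, so by (iii) its expected error exceeds $0.41$. Now use the oracle that gives the ideal answer when it is valid and the exact answer otherwise. The expected error exceeds $0.4$ on average over $\theta$, and hence for some $\theta$. ∎

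*Proof of Lemma 3.3.* We first construct distributions with a real last coordinate, and round that coordinate afterwards.

*Levels and offsets.* Draw each $\theta_j$ from $\mathcal N(0,I_m)$ conditioned on $\|\theta_j\|\le20\sqrt m$. By Markov's inequality, the conditioning removes probability at most $1/400$. Let $\Theta_j=\sum_{i\le j}\lambda^{i-1}\theta_i$.

A record is $((\xi,y),\sigma)$, where $\xi\in\{\pm1/\sqrt m\}^m$ and $\sigma\in\{\pm1\}$ are uniform and independent. We say it has *offset $t$ at level $j$* if
$$y=\langle\Theta_j,\xi\rangle+\sigma\lambda^{j-1}t .$$
Offset $t\in[0,1]$ at level $j+1$ is the same as offset
$$\Delta_j(t)=\lambda\,(t+\sigma\langle\theta_{j+1},\xi\rangle)$$
at level $j$, and $|\Delta_j(t)|\le21\lambda\sqrt m$.

*Interpolation.* Let $t_i=i^2/m^2$ for $i\in[m]$, and let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials of these nodes. Then
$$|\ell_i(0)|=\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(m!)^2}{(m-i)!\,(m+i)!}\le2,\qquad \ell_i(\Delta)=\ell_i(0)\prod_{l\ne i}\Big(1-\frac\Delta{t_l}\Big).$$
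Put $p=1/(10km)$. Since $\sum_l1/t_l\le\pi^2m^2/6$, every $\Delta$ with $|\Delta|\le21\lambda\sqrt m$ satisfies
$$|\ell_i(\Delta)-\ell_i(0)|\le2\big(e^{\pi^2m^2|\Delta|/6}-1\big)\le7m^2|\Delta|\le p. \tag{1}$$

*The distributions.* Write $[t]$ for a unit mass at $t$. Define measures on offsets by
$$\pi_j=p\sum_{i=1}^m[t_i]+(1-jmp)[0]\quad(j<k),\qquad\pi_k=(1-(k-1)mp)\,[1/10].$$
Each $\pi_j$ has total mass $1-(j-1)mp$. For $j<k$, define the corrections
$$c_{j,i}=\int\big(\ell_i(\Delta_j(t))-\ell_i(0)\big)\,d\pi_{j+1}(t).$$
They depend only on $\xi$, $\sigma$ and $\theta_{j+1}$. By (1), $|c_{j,i}|\le p$. Since $\sum_i\ell_i\equiv1$, we also have $\sum_ic_{j,i}=0$.

Given $(\xi,\sigma)$, the distribution $\mathsf T_j$ chooses $y$ as follows. For each level $l<j$ and each $i\in[m]$, it puts mass $p-c_{l,i}$ on offset $t_i$ at level $l$. It places the remaining mass at level $j$, with offsets given by $\pi_j$. This is a probability distribution determined by $\theta_{\le j}$.

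Always $|y|\le41\sqrt m$. Finally, round $y$ to the nearest multiple of $\zeta=\lambda^{k-1}/20$. Let $Z$ consist of all $((\xi,y),\sigma)$ in which $y$ is a multiple of $\zeta$ and $|y|\le42\sqrt m$. There are at most $R$ such values of $y$.

*Proof of (i).* Before rounding, a record of $\mathsf T_k$ at level $j<k$ satisfies
$$\sigma(y-\langle\Theta_k,\xi\rangle)\ge\lambda^{j-1}\big(m^{-2}-40\lambda\sqrt m\big)\ge2\zeta .$$
At level $k$ the left side equals $2\zeta$. After rounding it is at least $\zeta$ in both cases.

The vector $(-\Theta_k,1)$ has norm at most $41\sqrt m$, and each point has norm at most $43\sqrt m$. So the margin is at least $\zeta/(1763m)\ge\lambda^k$.

The bound $\mathsf T_k\le R\cdot\mathsf U$ holds because $(\xi,\sigma)$ is uniform. For the last claim, encode $\xi$ by its signs and write the grid index of $y$ in binary.

*Proof of (ii).* A function of the rounded record is also a function of the unrounded one, so we may ignore the rounding. By telescoping, it suffices to show that for every $j<k$ and all fixed $\theta_{<j}$, $\theta_{j+1}$ and $f$,
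$$\mathbb E_{\theta_j}\big|\mathsf T_{j+1}[f]-\mathsf T_j[f]\big|\le4e^{-m/8}. \tag{2}$$

Given $(\xi,\sigma)$, the difference $\mathsf T_{j+1}-\mathsf T_j$, written in level-$j$ offsets, is the signed measure
$$\nu_{\xi,\sigma}=\int\big([\Delta_j(t)]-[0]\big)\,d\pi_{j+1}(t)-\sum_ic_{j,i}[t_i].$$
It does not depend on $\theta_j$. It is supported in $[-1,1]$ and has total variation norm at most $2(1-jmp)+mp\le2$. By Lagrange interpolation, it annihilates every polynomial of degree less than $m$.

We can therefore write $\mathsf T_{j+1}[f]-\mathsf T_j[f]=\mathbb E_{\xi,\sigma}\,G_{\xi,\sigma}(\langle\theta_j,\xi\rangle)$, where
$$G_{\xi,\sigma}(s)=\int f\Big(\big(\xi,\ \langle\Theta_{j-1},\xi\rangle+\lambda^{j-1}(s+\sigma t)\big),\sigma\Big)\,d\nu_{\xi,\sigma}(t)$$
and $|G_{\xi,\sigma}|\le2$.

Let $\varphi$ be any normal density of variance at least $1/2$. For $|t|\le1$, the translate $\varphi(\cdot-\sigma t)$ differs from its Taylor polynomial of degree $m-1$ in $t$ by at most $\|\varphi^{(m)}\|_1/m!$ in $L^1$. The $m$th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{m!}$, so $\|\varphi^{(m)}\|_1\le2^{m/2}\sqrt{m!}$. Since $\nu_{\xi,\sigma}$ annihilates the Taylor polynomial,
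$$\Big|\int G_{\xi,\sigma}\,\varphi\Big|\le\frac{2\cdot2^{m/2}}{\sqrt{m!}}\le2\Big(\frac{2e}m\Big)^{m/2}\le2e^{-m/4}. \tag{3}$$

Now let $\theta\sim\mathcal N(0,I_m)$, and let $(\xi',\sigma')$ be an independent copy of $(\xi,\sigma)$. By Hoeffding's inequality, $\langle\xi,\xi'\rangle^2>1/2$ with probability at most $2e^{-m/4}$. Outside this event, $\langle\theta,\xi\rangle$ given $\langle\theta,\xi'\rangle$ is normal with variance at least $1/2$, so (3) applies. Hence
$$\mathbb E_\theta\big(\mathbb E_{\xi,\sigma}G_{\xi,\sigma}(\langle\theta,\xi\rangle)\big)^2=\mathbb E\big[G_{\xi,\sigma}(\langle\theta,\xi\rangle)\,G_{\xi',\sigma'}(\langle\theta,\xi'\rangle)\big]\le8e^{-m/4}+4e^{-m/4}.$$
Conditioning on $\|\theta\|\le20\sqrt m$ increases this by a factor of at most $400/399$. Cauchy–Schwarz now gives (2).

*Proof of (iii).* Level $k$ carries mass at least $0.9$. At that level, given $\xi$ and $\theta_{<k}$, the value $y$ is a function of $\langle\theta_k,\xi\rangle+\sigma/10$.

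For an unconditioned Gaussian $\theta_k$, any guess of $\sigma$ from this quantity errs with probability at least $\Pr[\mathcal N(0,1)>0.1]>0.46$. The expected error is therefore at least $0.9\,(0.46-1/400)>0.41$. ∎

## 4 The Private Setting

Algorithm 1 uses only statistical queries, and their tolerance does not depend on the margin. Answering them by Randomized Response gives the following.

**Corollary 4.1.** *For $\epsilon\le1$, there is an $\epsilon$-DP local protocol that achieves the error and round bounds of Theorem 3.1 with probability $1-\beta$. Its numbers of agents and of real arithmetic operations are polynomial in $d$, $K$, $1/\alpha$, $1/\epsilon$, $\log(1/\gamma)$ and $\log(1/\beta)$.*

The lower bound takes more work. An agent may reply many times, and only her entire transcript is required to be private. We keep the notation of Lemma 3.3.

**Theorem 4.2.** *Let $r=k-1$. Consider an $r$-round hybrid protocol that is $(\epsilon,\delta)$-DP for each of its $N$ local agents, where*
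$$N\le\frac{e^{m/16-\epsilon/2}}{800\,k^{3/2}},\qquad\delta\le\frac1{200rN}.$$
*Let the curator hold any number of records from $\mathsf S=\mathsf U$, with no privacy requirement. Then the protocol has expected error greater than $2/5$ on some target $\mathsf T\le R\cdot\mathsf S$ of margin $1/R$.*

**Lemma 4.3.** *The run of such a protocol on $\mathsf T_k$ can be coupled with an ideal run, generated from $\theta_{<k}$ and independent randomness, so that their transcripts differ with probability at most $rN(\delta+2\sqrt{e^\epsilon\eta})$.*

*Proof of Theorem 4.2.* Under the assumed bounds, the probability in Lemma 4.3 is at most $0.01$. By Lemma 3.3(iii), the ideal run has expected error greater than $0.41$. So the real run has expected error greater than $0.4$ for some $\theta$. ∎

*Proof of Lemma 4.3.* Fix the curator's data and the coins of the curator and the referee, all of which are independent of $\theta$. We write sums over replies; for continuous replies, read integrals of densities.

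List the $rN$ replies, some possibly empty, by round and then by agent. Consider one position in this list, belonging to agent $i$ in round $j$, and let $H$ be the history before it.

Let $L_H(z)$ be the probability that agent $i$, holding record $z$ and receiving the requests determined by $H$, gives her replies in $H$. Define $L_{Ho}(z)$ in the same way, with her next reply $o$ included. Then $\sum_oL_{Ho}=L_H$, and both functions depend on $H$ only through the rounds before $j$.

The agents' records and coins are independent given $\theta$. So $H$ has probability $C_H\,\mathsf T_k[L_H]$, where $C_H$ is the product of the other agents' factors. The next reply has conditional probability $\mathsf T_k[L_{Ho}]/\mathsf T_k[L_H]$.

Fix a record $z_0$ and set $\tilde L_{Ho}=\min\{L_{Ho},\,e^\epsilon L_{Ho}(z_0)\}$. The ideal run draws $o$ with probability proportional to $\mathsf T_j[\tilde L_{Ho}]$, and uses a default reply if all these numbers vanish. Its first $j$ rounds depend only on $\theta_{\le j}$.

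For non-negative vectors $v,v'$, their normalizations are at total variation distance at most $\|v-v'\|_1/\|v\|_1$. The two laws of the next reply are therefore at distance at most $D_1+D_2$, where
$$D_1=\frac{\sum_o\mathsf T_k[L_{Ho}-\tilde L_{Ho}]}{\mathsf T_k[L_H]},\qquad D_2=\frac{\sum_o\big|\mathsf T_k[\tilde L_{Ho}]-\mathsf T_j[\tilde L_{Ho}]\big|}{\mathsf T_k[L_H]} .$$

Couple the two runs optimally, one reply at a time. Put $s=\sqrt{e^\epsilon\eta}$, and let $E$ be the event $\mathsf T_k[L_H]<sL_H(z_0)$. The probability that both runs produce $H$ is at most its probability in either run. So the first disagreement occurs at this position with probability at most
$$\mathbb E_{\rm real}[D_1]+\Pr\nolimits_{\rm real}[E]+\mathbb E_{\rm ideal}[D_2\mathbf 1_{E^c}].$$
We bound the three terms in turn.

- The product $C_HL_{Ho}(z)$ is the probability of $Ho$ when agent $i$ holds $z$. Privacy gives $\sum_{H,o}C_H\big(L_{Ho}(z)-e^\epsilon L_{Ho}(z_0)\big)_+\le\delta$ for each $z$. Averaging over $z\sim\mathsf T_k$ bounds the first term by $\delta$.
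- The second term is at most $s\sum_HC_HL_H(z_0)=s$.
- For the third term, condition on $\theta_{<j}$ and on the first $j-1$ ideal rounds. This does not change the law of $\theta_{\ge j}$. Applying Lemma 3.3(ii) to each $\tilde L_{Ho}/(e^\epsilon L_{Ho}(z_0))$ bounds the expected numerator of $D_2$ by $e^\epsilon\eta L_H(z_0)$. Terms with $L_{Ho}(z_0)=0$ vanish. So the third term is at most $e^\epsilon\eta/s=s$.

Summing over the $rN$ positions proves the lemma. ∎

*Proof of Theorem 1.1, except for the upper bound in Part 3.* For the upper bound in Part 1, apply Corollary 4.1 with $K=3$ and $\ln(1/\gamma)=O(d\log d)$. For Part 2, take $K=b^{1/4}$, so that $dK\le b^{3/4}$.

A learner as in the theorem has expected error at most $1/5$, so the lower bounds follow from Theorem 4.2.

For Part 1, take $m=\lfloor d/2\rfloor$ and $k=\lfloor cd/\log d\rfloor+1$. For small $c$ we have $m+\lceil\log_2R\rceil\le d$. By Lemma 3.3(i), the targets are then linearly separable distributions over $\{0,1\}^d$.

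For Parts 2 and 3, take $m=d-1$ and $k=r+1$, with $L=b$ in Part 2. If $1\le r\le cL/\log(dL)$ and $c$ is small, then $R\le2^L$. The margin is thus at least $2^{-b}$, and $\mathsf U[\rho^2]\le R\le2^L$. In each case $k\le2^{cd}$, so the bound on $N$ is $2^{\Omega(d)}$. ∎

## 5 On Reducing the Number of Rounds

Theorem 4.2 uses a source that is far from the target. We now show that a closer source does save rounds. The curator runs the whole algorithm on a reweighted version of her population, and the agents check all of its queries in one round.

**Theorem 5.1.** *Suppose a deterministic SQ algorithm solves a problem for $\mathsf T$ using at most $q$ queries of tolerance $\tau\le1$. Then, for $\epsilon\le1$, an $\epsilon$-DP hybrid protocol solves it with probability $1-\beta$ in $O(\tau^{-2}\log(8(\chi^2+1)/\tau))$ rounds, with $n,N\le\mathrm{poly}(q,1/\tau,\chi^2,1/\epsilon,\log(1/\beta))$.*

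*Proof.* Let $B=8(\chi^2+1)/\tau$ and $\bar\rho=\min\{\rho,B\}$. Then $\mathsf S[\rho-\bar\rho]\le\mathsf S[\rho^2]/B\le\tau/8$.

The referee keeps a function $g$, initially $0$, and the weights $\omega=\min\{e^g,B\}$. An *update by $f$* sets $g\gets g+\tau f/24$.

The curator estimates any requested $\mathsf S[\omega f]$ to within $\tau/8$, using fresh records and Laplace noise. Fresh agents estimate any requested $\mathsf T[f]$ to within $\tau/8$ by Randomized Response. Each record is used once, so the protocol is $\epsilon$-DP. It repeats the following steps.

1. If the estimate of $\mathsf S[\omega]$ exceeds $3/2$, update by $-1$ and repeat this step.
2. Run the SQ algorithm for at most $q$ queries, answering each $f$ with the estimate of $\mathsf S[\omega f]$.
3. In one round, have the agents estimate all of these queries. If each pair of estimates differs by at most $7\tau/8$, return the algorithm's output. Otherwise choose a violating $f$, with its sign set so that the agents' estimate is the larger one, and update by $f$.

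Suppose all estimates are accurate. Upon halting, every answer given to the algorithm was within $\tau$ of its value under $\mathsf T$, so the output is correct. Step 1 ensures that $\mathsf S[\omega]\le2$ throughout. Every update by $f$ satisfies $\mathsf S[(\bar\rho-\omega)f]\ge\tau/4$.

To count the updates, let $\phi(t)=\int_{-\infty}^t\min\{e^s,B\}\,ds$ and consider the potential $\mathsf S[\phi(g)-\bar\rho g]$. It starts at $1$. It is always at least $-\ln B$, because $\phi(t)-\bar\rho t\ge\bar\rho-\bar\rho\ln\bar\rho$ for all $t$.

Since $\phi''(g+t)\le e\,\omega$ for almost all $|t|\le1$, each update lowers the potential by at least
$$\frac\tau{24}\cdot\frac\tau4-e\Big(\frac\tau{24}\Big)^2\ge\frac{\tau^2}{200}.$$
So there are at most $200(1+\ln B)/\tau^2$ updates, and we abort if this number is exceeded. Hoeffding's inequality, the Laplace tail bound and a union bound show that the stated sample sizes make all estimates accurate with probability $1-\beta$. ∎

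Applying Theorem 5.1 to Algorithm 1 with $K=3$ gives the upper bound in Part 3, which completes the proof of Theorem 1.1.

**Example: Both Parties Are Needed.** Take $b=d^6$ and $\chi^2=1$. The hybrid protocol uses $O(d^4\log d)$ rounds and polynomially many records. With that many rounds, the local agents alone need $2^{\Omega(d)}$ records.

The curator alone cannot succeed at all. Let $\mathsf S$ be a single point with a uniformly random label. The two targets that fix this label both satisfy the promise, and they require opposite outputs.

**Open Problems.** Our bounds match up to a constant in Part 2, but three gaps remain. On the cube, they differ by a factor of $\log^2d$. When $\log(1/\gamma)\ll d$, the additive $d$ in Theorem 3.1 dominates, and our lower bound does not account for it. In Part 3, the dependence on $\chi^2$ is nearly tight, but we have no lower bound that explains the factor $d^4$. In addition, Algorithm 1 outputs the sign of a sum of normalized linear functions. We do not know whether $\tilde O(d)$ rounds suffice on the cube when the output must itself be a linear separator.

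## References

- Avent, Korolova, Zeber, Hovden, Livshits. BLENDER: Enabling local search with a hybrid differential privacy model. USENIX Security, 2017.
- Beimel, Korolova, Nissim, Sheffet, Stemmer. The power of synergy in differential privacy. ITC, 2020.
- Blum, Frieze, Kannan, Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.
- Bun, Carmosino, Sorrell. Efficient, noise-tolerant, and private learning via boosting. COLT, 2020.
- Dadush, Végh, Zambelli. Rescaling algorithms for conic feasibility. Mathematics of Operations Research, 2020.
- Dagan, Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.
- Daniely, Feldman. Locally private learning without interaction requires separation. NeurIPS, 2019.
- Diakonikolas, Kane, Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
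- Diakonikolas, Kane, Tzamos. Forster decomposition and learning halfspaces with noise. NeurIPS, 2021.
- Dunagan, Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. Mathematical Programming, 2008.
- Feldman. A general characterization of the statistical query complexity. COLT, 2017.
- Feldman, Guzmán, Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA, 2017.
- Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.
- Friedman, Hastie, Tibshirani. Additive logistic regression: A statistical view of boosting. Annals of Statistics, 2000.
- Hardt, Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- Hoberg, Rothvoss. An improved deterministic rescaling for linear programming algorithms. IPCO, 2017.
- Joseph, Mao, Roth. Exponential separations in local differential privacy. SODA, 2020.
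- Kasiviswanathan, Lee, Nissim, Raskhodnikova, Smith. What can we learn privately? SIAM Journal on Computing, 2011.
- Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- Kohen, Sheffet. Transfer learning in differential privacy's hybrid-model. ICML, 2022.
- Muroga, Toda, Takasu. Theory of majority decision elements. Journal of the Franklin Institute, 1961.
- Smith, Thakurta, Upadhyay. Is interaction necessary for distributed private learning? IEEE S&P, 2017.
- Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
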